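\documentclass[aps,prr,reprint,twocolumn,amsmath,amssymb]{revtex4-2}
\usepackage{bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\M}{\mathcal{M}}
\newcommand{\G}{\mathfrak{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\artanh}{\operatorname{artanh}}

\begin{document}

\title{A Short Proof of the Embedding Theorem of Reservoir Computing\\ and Two Necessary Corrections to Its Statement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Reservoir computing (RC) is often explained by the principle that a generic reservoir embeds the system driving it. Duan \textit{et al.} stated this as a theorem for sigmoid networks with at least $2\dim(\M)+1$ neurons, where $\M$ is the input manifold. Here, we give a short, self-contained proof for $\tanh$, the logistic function, and every other sigmoid that is rational in $e^z$. At each time step the weights giving an embedding form an open and dense set, and almost every choice of weights gives an embedding at all time steps. The published statement claims more in two respects: one open and dense set for all large times, and an arbitrary $C^2$ sigmoid. We show by counterexamples that both of these stronger claims are false.
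\end{abstract}

\maketitle

Reservoir computing (RC) \cite{jaeger,maass} has become a standard way of learning dynamics from time series. A recurrent network with random, fixed weights is driven by the data, and only a linear readout is trained. Since the readout cannot recover what the network has lost, one would like the reservoir state to determine the state of the driving system. In geometric terms, the reservoir should be an embedding.

Several results support this picture. For scalar observations, a contracting sigmoid reservoir was shown to give an embedding with positive probability, and genericity was conjectured \cite{HHD}. Generic embeddings were later obtained for linear reservoirs \cite{GHO}, for reservoir maps perturbed in a function space \cite{hart}, and for suitably chosen continuous-time networks \cite{AOR}. The closest work is that of Duan \textit{et al.} \cite{duan}, whose Theorem~1 asserts that, when the input is the full state, perturbing the initial state and the weights of a given sigmoid network is enough. These are finitely many parameters, and the weights are reused at every step, so the assertion does not follow from the density of embeddings among all maps. This leaves two questions: ``Is there a simple reason why the weights suffice?'' and ``In which sense is the embedding generic?''

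In this Letter, we answer the first question with one explicit perturbation and one lemma about the exponential function. We then answer the second. The theorem of Ref.~\cite{duan} cannot be proved at its printed strength, because at that strength it is false. What we prove differs from it in two respects, and we give a counterexample for each.

We first fix the setting, which is that of Ref.~\cite{duan}. Let $\M\subset\R^n$ be a compact $C^2$ submanifold, so that its box-counting dimension is its ordinary dimension, and let $\varphi\in{\rm Diff}^2(\M)$. A \textit{sigmoid} is a $C^2$ function $\phi:\R\to\mathbb{I}=(-1,1)$ with $\phi'>0$, applied to vectors componentwise. We abbreviate the parameters $[\bm r_0,W_{\rm res},W_{\rm in}]$ as
\[
\theta=[\bm b,A,W]\in\mathbb{I}^m\times\R^{m\times m}\times\R^{m\times n}.
\]
For $\bm x\in\M$, put $\bm x_j=\varphi^j(\bm x)$ and
\begin{equation}\label{rn}
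\bm r_0=\bm b,\quad \bm z_j=A\bm r_{j-1}+W\bm x_j,\quad \bm r_j=\phi(\bm z_j).
\end{equation}
Define $\G^k=\G^k[\theta]\in C^1(\M,\R^m)$ by $\G^k(\bm x)=\bm r_k$, and let $\mathcal S_k$ be the set of $\theta$ for which $\G^k$ is an embedding. Our main result is the following.

\begin{theorem}\label{main}
Let $m\geqslant2\dim(\M)+1$, and let $\phi$ be a sigmoid of the form $\phi(z)=R(e^z)$ with $R$ a real rational function, such as $\tanh$. Then, for every $k\geqslant1$, the set $\mathcal S_k$ is open, dense, and of full Lebesgue measure.
\end{theorem}

Thus $\G^k$ is generically an embedding for each $k>k^*$, with $k^*=0$. Moreover, the single set $\bigcap_k\mathcal S_k$ is a dense $G_\delta$ of full measure, so \textit{a reservoir drawn from any probability density is almost surely an embedding at every time step.} By approximation, all the $\mathcal S_k$ are also open and dense for a generic $C^2$ sigmoid. Complete proofs are given in the Supplemental Information (SI) below.

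The idea is a dimension count, as in Ref.~\cite{SYC}. A failure of embedding imposes $m$ equations, while the offending pair of points or tangent vector has at most $2\dim(\M)$ degrees of freedom. The difficulty is to show that the equations are independent. We give neuron $i$ one parameter $t_i$, which shifts its self-connection and its input weights together. If the numbers $\phi(\bm z_j)$ and $\phi'(\bm z_j)$ are regarded as coefficients, the $i$th equation is a polynomial in $\bm t$ whose leading term is a power of $t_i$. Such a system has finitely many solutions. The coefficients do depend on $\bm t$, but only through exponentials, and the lemma shows that this cannot spoil the count. No contraction estimate, analysis of periodic orbits, or theorem of Whitney or Takens is needed.

We now turn to the printed statement. Reference~\cite{duan} allows any sigmoid, and it defines genericity by one open and dense set $\mathcal S$, each point of which belongs to $\mathcal S_k$ for all sufficiently large $k$. Neither feature can be kept.

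\begin{theorem}\label{counter}
{\rm (a)} Let $\phi=\tanh$ and $m\geqslant5$. There are a smooth two-sphere $\M$ in some $\R^n$, a smooth diffeomorphism $\varphi$, and a nonempty open set $\mathcal U$ of parameters with the echo state property, such that the $\theta$ lying outside $\mathcal S_k$ for infinitely many $k$ are dense in $\mathcal U$.

{\rm (b)} There are a smooth sigmoid, a system with $\dim(\M)=0$ and $m=1$, and a nonempty open set of parameters that misses $\mathcal S_k$ whenever $4$ divides $k$.
\end{theorem}

Part (a) excludes a common open and dense set, even if the waiting time may depend on $\theta$. Its input is a horseshoe, and for every $\theta\in\mathcal U$ the limiting synchronization map $\Psi$ is also not injective. Hence embedding at every finite time, even with the echo state property, does not make $\Psi$ an embedding. Part (b) shows that some hypothesis on $\phi$ is needed even when the generic set may depend on $k$. That example is zero-dimensional and its sigmoid is not odd; we do not determine exactly which sigmoids satisfy the conclusion of Theorem~\ref{main}.

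Finally, the proof of Theorem~\ref{main} moves only $W$ and the diagonal of $A$. The initial state and all connections between distinct neurons may therefore be prescribed, which covers sparse networks with self-connections.

In conclusion, $2\dim(\M)+1$ neurons with the usual activations almost surely embed the input manifold at every finite time, whatever the spectral radius of the reservoir. Passing to the infinite-time limit requires further hypotheses, and the echo state property alone does not supply them.

\section*{Supplemental Information}

\subsection*{S1. Proof of Theorem~\ref{main}}

The following lemma can also be deduced from Ax's theorem \cite{ax} in the form given by Kirby \cite{kirby}. The use of derivations and of countably many nondegenerate exponential systems comes from that literature. We prove the lemma directly, using Jacobi's observation \cite{jacobi} that a Jacobian of Laurent series has no residue.

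\begin{lemma}\label{lem}
Let $\F\subset\R$ be a countable field, and let $\Sigma\subset\R^p$ have Hausdorff dimension less than $m$. Call $\bm t\in\R^m$ exceptional if there are $\bm s\in\Sigma$ and finitely many reals $y_1,\dots,y_q$ such that all $t_i$ and all $y_\nu$ are algebraic over $\F(\bm s,e^{y_1},\dots,e^{y_q})$. Then the exceptional points form a null set.
\end{lemma}

\textit{Proof.} Take such $\bm t,\bm s,\bm y$, and put $E_\nu=e^{y_\nu}$. Renumber so that $E_1,\dots,E_\ell$ is a maximal subfamily algebraically independent over $\F(\bm s)$, possibly with $\ell=0$, and discard the other $y_\nu$. All $t_i$ and $y_\nu$ are algebraic over $K_0=\F(\bm s)(E_1,\dots,E_\ell)$. Clearing denominators in their minimal polynomials gives $\ell+m$ equations
\begin{equation}\label{sys}
P_\nu(\bm s,e^{\bm y},y_\nu)=0,\qquad Q_i(\bm s,e^{\bm y},t_i)=0.
\end{equation}
Here $P_\nu,Q_i$ are polynomials over $\F$, and their derivatives $P'_\nu,Q'_i$ in the last argument are nonzero at our point. We claim that the Jacobian of (\ref{sys}) in $(\bm y,\bm t)$ is nonzero there.

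Let $L\subset\mathbb C$ be a finite Galois extension of $K_0$ containing the $y_\nu$. The derivations $\partial_\mu=E_\mu\,\partial/\partial E_\mu$ of the rational function field $K_0$ extend uniquely to $L$. By uniqueness, they commute with each other and with the Galois group. Put $J_{\nu\mu}=\partial_\mu y_\nu$. Applying $\partial_\mu$ to $P_\nu=0$ gives $E_\mu\,\partial P_\nu/\partial E_\mu=-P'_\nu J_{\nu\mu}$. The Jacobian matrix is block triangular, so its determinant is
\[
\det(I-J)\prod_\nu P'_\nu\prod_iQ'_i .
\]
Now $\det(I-J)-1$ is a signed sum of nonempty principal minors of $J$, and each of them is a sum of derivatives. For instance, the minor on the indices $1,\dots,a$ equals
\[
\sum_{\pi\in S_a}\operatorname{sgn}(\pi)\,\partial_{\pi(1)}\big(y_1\,\partial_{\pi(2)}y_2\cdots\partial_{\pi(a)}y_a\big),
\]
because the second derivatives cancel in pairs. So $\det(I-J)=0$ would give $1=\sum_\mu\partial_\mu g_\mu$ with $g_\mu\in L$. Averaging over the Galois group, we may take $g_\mu\in K_0$. Expand the $g_\mu$ as iterated formal Laurent series in $E_1,\dots,E_\ell$. Since $\partial_\mu$ multiplies each monomial by its exponent of $E_\mu$, no $\partial_\mu g_\mu$ has a constant term. This contradiction proves the claim.

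There are countably many systems (\ref{sys}). By the implicit function theorem, the nondegenerate solutions of each are covered by countably many smooth local graphs $\bm s\mapsto(\bm y,\bm t)$. The exceptional points thus lie in countably many smooth images of subsets of $\Sigma$, each of Hausdorff dimension less than $m$. \hfill$\square$

\medskip
\textit{Proof of Theorem~\ref{main}.} The map $\theta\mapsto\G^k[\theta]$ is continuous into $C^1(\M,\R^m)$, where the embeddings form an open set \cite[Ch.~2]{hirsch}. So $\mathcal S_k$ is open, and it suffices to prove that its complement is null.

For a tangent vector $\bm\xi$ at $\bm x$, write $\bm\xi_j=D\varphi^j(\bm x)\bm\xi$. For $\bm\eta\in\mathbb Z^n$, let $\mathcal B_{\bm\eta}$ be the set of $\theta$ for which one of the following holds:
\begin{enumerate}
\item[(i)] $\G^k(\bm x)=\G^k(\bm x')$ for some $\bm x,\bm x'\in\M$ with $\bm\eta\cdot(\bm x_k-\bm x'_k)\geqslant2$;
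\item[(ii)] $D\G^k(\bm x)\bm\xi=0$ for some unit tangent vector with $\bm\eta\cdot\bm\xi_1\geqslant2$.
\end{enumerate}
Each $\mathcal B_{\bm\eta}$ is closed by compactness. These countably many sets cover the complement of $\mathcal S_k$, because $\varphi$ is a diffeomorphism and an injective immersion of $\M$ is an embedding. Fix $\bm\eta$ and $[\bm b,A,W]$, and set
\[
A_{\bm t}=A+\operatorname{diag}(\bm t),\qquad W_{\bm t}=W+\bm t\bm\eta^\top .
\]
By Fubini's theorem, we need only show that the $\bm t\in\R^m$ with $[\bm b,A_{\bm t},W_{\bm t}]\in\mathcal B_{\bm\eta}$ form a null set.

Let $\F$ be the field generated by the entries of $\bm b,A,W$ and the coefficients of $R$. Let $\Sigma\subset\R^{2kn}$ consist of all strings $(\bm x_j,\bm x'_j)_{j=1}^k$ and $(\bm x_j,\bm\xi_j)_{j=1}^k$. As a union of $C^1$ images of $\M\times\M$ and $T\M$, it has Hausdorff dimension at most $2\dim(\M)<m$. We show that each $\bm t$ in question is exceptional.

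Take a string $\bm s\in\Sigma$ witnessing (i) or (ii), and run (\ref{rn}) with the weights $A_{\bm t},W_{\bm t}$. Let $K\subset\R$ be generated over $\F(\bm s)$ by the exponentials of the entries of $\bm z_1,\dots,\bm z_k$, and in case (i) also of $\bm z'_1,\dots,\bm z'_k$. Since $\phi(z)$ and $\phi'(z)$ are rational in $e^z$, the reservoir states and the matrices $D_j=\operatorname{diag}\phi'(\bm z_j)$ have entries in $K$. We claim that, for some $N\geqslant1$,
\begin{equation}\label{lead}
c_i\,t_i^N=p_i(\bm t),\qquad i=1,\dots,m,
\end{equation}
where $0\neq c_i\in K$ and $p_i$ is a polynomial over $K$ of total degree less than $N$.

In case (i), put $\bm\delta=\bm r_{k-1}-\bm r'_{k-1}$ and $\bm u=\bm x_k-\bm x'_k$. Since $\phi$ is injective, $\bm z_k=\bm z'_k$, that is,
\[
(\delta_i+\bm\eta\cdot\bm u)\,t_i=-(A\bm\delta+W\bm u)_i .
\]
As $|\delta_i|<2\leqslant\bm\eta\cdot\bm u$, this is (\ref{lead}) with $N=1$.

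In case (ii), the derivatives $\bm\zeta_j$ of $\bm z_j$ along $\bm\xi$ satisfy
\[
\bm\zeta_1=W_{\bm t}\bm\xi_1,\qquad
\bm\zeta_{j+1}=A_{\bm t}D_j\bm\zeta_j+W_{\bm t}\bm\xi_{j+1}.
\]
By induction, the $i$th entry of $\bm\zeta_j$ is $(\bm\eta\cdot\bm\xi_1)(D_1\cdots D_{j-1})_{ii}\,t_i^{\,j}$ plus a polynomial in $\bm t$ over $K$ of degree less than $j$. Since $\phi'>0$ and $D_k\bm\zeta_k=0$, we obtain (\ref{lead}) with $N=k$.

By (\ref{lead}), a monomial in $\bm t$ with some exponent at least $N$ is a $K$-linear combination of monomials of lower total degree. Hence the ring $K[\bm t]\subset\R$ is finite-dimensional over $K$, and all its elements are algebraic over $K$. By (\ref{rn}), it contains the entries of every $\bm z_j$ and $\bm z'_j$ used above. Taking these entries as the $y_\nu$ shows that $\bm t$ is exceptional, and Lemma~\ref{lem} completes the proof. \hfill$\square$

\subsection*{S2. Generic sigmoids}

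Keep $m\geqslant2\dim(\M)+1$, and give the sigmoids the topology of $C^2$ convergence on compact intervals. Those of the form $R(e^z)$ are dense. Indeed, on a compact interval any sigmoid equals $g\circ\tanh$ for some $g\in C^2([-1,1],\mathbb I)$ with $g'>0$, and $g$ can be $C^2$-approximated by polynomials.

For each $k$ and each ball in a countable base of the parameter space, the sigmoids for which $\mathcal S_k$ meets that ball form an open set. By Theorem~\ref{main}, the intersection of these sets contains the dense class above. It is therefore a dense $G_\delta$, and for each sigmoid in it every $\mathcal S_k$ is open and dense.

\subsection*{S3. Proof of Theorem~\ref{counter}}

\textit{Part} (a). We use Smale's horseshoe \cite{smale} and the covering argument behind the blenders of Bonatti and D\'{\i}az \cite{BD}. All norms are maximum norms or their operator norms.

\textit{The input system.} Take the alphabet $\mathcal A=\{-1,1\}^m\cup\{*,\diamond\}$. Choose disjoint closed intervals $I_a\subset[0,1]$, $a\in\mathcal A$, of a common length $0<\lambda\leqslant1/4$, and let $h_a:[0,1]\to I_a$ be the increasing affine bijections. On a smooth sphere in $\R^3$ containing a flat neighborhood of the square $[0,1]^2\times\{0\}$, choose a smooth diffeomorphism with
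\[
\varphi(u,h_a(v))=(h_a(u),v),\qquad u,v\in[0,1],\ a\in\mathcal A .
\]
It exists because an orientation-preserving embedding of finitely many disjoint closed disks of the sphere extends to a diffeomorphism \cite[Ch.~8]{hirsch}; we apply this to slight enlargements of the rectangles.

Let $\M$ be the graph of a smooth map from the sphere to $\R^{\mathcal A}$ that equals the $a$th basis vector on $I_a\times[0,1]$, and transfer $\varphi$ to $\M$. Over that strip,
\[
W\bm x=\bm w_a+u\bm p+v\bm q,
\]
where the $\bm w_a$, $\bm p$, and $\bm q$ are distinct columns of $W$. Each word $(a_j)_{j\in\mathbb Z}$ determines an orbit $(u_j,v_j)$ through $u_j=h_{a_j}(u_{j-1})$ and $v_{j-1}=h_{a_j}(v_j)$. Its initial point depends continuously on the word, and $v_j$ depends only on $a_{j+1},a_{j+2},\dots$.

\textit{The open set.} Let $\theta_0$ have $\bm b=0$, $A=\frac34I$, $\bm w_a=0.3\,a$ for the sign vectors $a$, and all other columns of $W$ zero. Call a curve $\gamma:[0,1]\to[-\frac12,\frac12]^m$ \textit{admissible} if it is $0.01$-Lipschitz. For $a\in\mathcal A$ and $v\in[0,1]$, one backward step of the reservoir turns it into
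\[
\gamma^{a,v}(u)=A^{-1}\big[\artanh\gamma(h_a(u))-\bm w_a-h_a(u)\bm p-v\bm q\big].
\]
Let $a$ be the sign vector of $\gamma(0)$, counting zero as positive. Then $a_i\gamma_i$ takes values in $[-0.01,0.5]$. At $\theta_0$, since $\artanh0.5<0.55$, the curve $\gamma^{a,v}$ has norm at most $\frac43\cdot0.32<0.43$ and Lipschitz constant at most $(\frac43)^2\lambda\cdot0.01<0.005$. Also at $\theta_0$, the constant curve $\bm b$ is sent to zero when $a\in\{*,\diamond\}$.

These bounds are uniform in $\gamma$ and $v$. Hence, on a small open neighborhood $\mathcal U$ of $\theta_0$, the constant curve $\bm b$ is admissible, both kinds of backward step yield admissible curves, and $\|A\|<1$. The last condition makes the reservoir a uniform contraction. So it has the echo state property, and $\G^k\circ\varphi^{-k}$ converges uniformly to a continuous map $\Psi$.

\textit{Two preimages of $\bm b$.} Fix $\theta\in\mathcal U$ and arbitrary sign vectors $a_1,a_2,\dots$. Put $a_0=*$ and $\gamma_0\equiv\bm b$. For $j=0,-1,\dots$, define $\gamma_{j-1}=\gamma_j^{a_j,v_j}$, and let $a_{j-1}$ be the sign vector of $\gamma_{j-1}(0)$. Let $\bm x$ be the point with the resulting word. Then $(\gamma_j(u_j))_{j\leqslant0}$ is a bounded reservoir trajectory, driven by the past of $\bm x$ and ending at $\bm b$. By contraction, $\Psi(\bm x)=\bm b$. Starting with $a_0=\diamond$ gives a second point $\bm x'$ with $\Psi(\bm x')=\bm b$.

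\textit{Exact collisions.} Let $\tilde{\bm x}$ be the point whose word agrees with that of $\bm x$ for $|j|\leqslant l$ and has period $N=2l+1$. As $l\to\infty$,
\[
\G^N(\tilde{\bm x})=\G^N(\varphi^{-N}\tilde{\bm x})\to\Psi(\bm x)=\bm b .
\]
Among the times $1,\dots,N$, the symbol $*$ occurs only at time $N$, and $\diamond$ never occurs. Adding the small vector $\artanh\bm b-\artanh\G^N(\tilde{\bm x})$ to $\bm w_*$ therefore makes $\G^N(\tilde{\bm x})=\bm b$ exactly. A small change of $\bm w_\diamond$ does the same for the periodic point $\tilde{\bm x}'\neq\tilde{\bm x}$ built from $\bm x'$, and neither change affects the other trajectory. Both inputs and both reservoir states now return after $N$ steps, so
\[
\G^{jN}(\tilde{\bm x})=\bm b=\G^{jN}(\tilde{\bm x}')\qquad\text{for all }j\geqslant1 .
\]
The modified parameters tend to $\theta$ as $l\to\infty$, which proves (a).

\medskip
\textit{Part} (b). Let $\M=\{0,1,2,3\}\subset\R$, and let $\varphi$ be the cycle $1\mapsto0\mapsto2\mapsto3\mapsto1$. Take a smooth sigmoid with $\phi(z)=-1/z$ on $[3,7]$. It can be chosen with limits $\pm1$ and a single inflection point. In the variable $\rho=Ar$, an input $x$ acts by $T_x(\rho)=A\phi(\rho+Wx)$, which equals $-A/(\rho+Wx)$ when $\rho+Wx\in[3,7]$.

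Let $[b,A,W]$ be near $[-\frac16,-18,1]$, and let $\rho\in V=[2.9,3.1]$. Then $\rho+W$, $T_1(\rho)$, and $\rho+3W$ all lie in $[3,7]$, so
\[
T_0T_1(\rho)=\rho+W,\qquad T_2T_0T_1(\rho)=T_3(\rho)\in V .
\]
The initial points $3$ and $2$ produce the repeating input blocks $(1,0,2,3)$ and $(3,1,0,2)$, and both blocks act on $V$ as $T_3^2$. Since $Ab\in V$ and $A\neq0$, we get $\G^{4j}(3)=\G^{4j}(2)$ for every $j\geqslant1$ throughout this neighborhood. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{jaeger} H. Jaeger and H. Haas, Science \textbf{304}, 78 (2004).
\bibitem{maass} W. Maass, T. Natschl\"ager, and H. Markram, Neural Comput. \textbf{14}, 2531 (2002).
\bibitem{HHD} A. G. Hart, J. L. Hook, and J. H. P. Dawes, Embedding and approximation theorems for echo state networks, Neural Netw. \textbf{128}, 234 (2020).
\bibitem{GHO} L. Grigoryeva, A. G. Hart, and J.-P. Ortega, Learning strange attractors with reservoir systems, Nonlinearity \textbf{36}, 4674 (2023).
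\bibitem{hart} A. G. Hart, Generic and isometric embeddings in reservoir computers, arXiv:2508.21522.
\bibitem{AOR} A. \'Alvarez-L\'opez, J.-P. Ortega, and F. Rossmannek, Echo states, synchronization, and universality for continuous-time recurrent neural networks, arXiv:2612.30242.
\bibitem{duan} X.-Y. Duan, X. Ying, S.-Y. Leng, J. Kurths, W. Lin, and H.-F. Ma, Embedding theory of reservoir computing and reducing reservoir network using time delays, Phys. Rev. Research \textbf{5}, L022041 (2023), arXiv:2303.09042. Their argument is in a supplement that was not available to us; our comparison is with the statement in their main text.
\bibitem{SYC} T. Sauer, J. A. Yorke, and M. Casdagli, Embedology, J. Stat. Phys. \textbf{65}, 579 (1991).
\bibitem{ax} J. Ax, On Schanuel's conjectures, Ann. Math. \textbf{93}, 252 (1971).
\bibitem{kirby} J. Kirby, Exponential algebraicity in exponential fields, Bull. London Math. Soc. \textbf{42}, 879 (2010), Theorem~1.2.
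\bibitem{jacobi} C. G. J. Jacobi, De resolutione aequationum per series infinitas, J. Reine Angew. Math. \textbf{6}, 257 (1830).
\bibitem{hirsch} M. W. Hirsch, \textit{Differential Topology} (Springer, New York, 1976).
\bibitem{smale} S. Smale, Differentiable dynamical systems, Bull. Am. Math. Soc. \textbf{73}, 747 (1967).
\bibitem{BD} C. Bonatti and L. J. D\'{\i}az, Persistent nonhyperbolic transitive diffeomorphisms, Ann. Math. \textbf{143}, 357 (1996).
\end{thebibliography}

\end{document}
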